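# Generalised quantum Sanov theorem beyond permutation symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised quantum Sanov theorem gives the Stein exponent for testing a correlated family of states, such as the separable or stabiliser states, against a composite i.i.d. or arbitrarily varying source. We extend it to sources with memory on cubic lattices of any dimension, with finite-dimensional sites. The null hypothesis is convex, has concentrating block averages, and is closed under periodic repetition. We prove that the Stein exponent equals the regularised relative entropy, with a strong converse, for three classes of alternatives. These include composite sources with a finite quantum memory, and the finite-volume Gibbs states of any translation-invariant finite-range interaction at any non-zero temperature. They also include Gibbs states of an unknown or arbitrarily varying interaction, provided all few-body perturbations of some fixed, arbitrarily small strength are admitted. Neither hypothesis has to be closed under permutations. We then establish two limitations. For null hypotheses closed under block marginals, the concentration assumption is necessary for the identity to hold against all periodic Gibbs states. Moreover, the identity fails for separable states against a convex alternative that is closed under tensor products, depolarising noise and weak filtering.

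## I. Introduction

### A. Background and motivation

In asymmetric quantum hypothesis testing one must decide whether a state of many systems lies in a set $\mathcal A_n$, the null hypothesis, or in a set $\mathcal B_n$, the alternative. The Stein exponent is the best rate at which the probability of wrongly accepting $\mathcal A_n$ can decay while that of wrongly rejecting it stays small. For two i.i.d. states it is the relative entropy [3].

Resource theories lead to hypotheses that are composite and correlated, the standard examples being the separable states (SEP) and the stabiliser states (STAB). The generalised quantum Stein's lemma [4–6] treats such a family as the alternative. The generalised quantum Sanov theorem [7] treats it as the null hypothesis, against a known i.i.d. source.

Building on [8] and on the classical results of [2], Lami [1, Theorem 1] allowed that source to be composite i.i.d. or arbitrarily varying. He proved that
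$$\mathrm{Stein}(\mathcal A\|\mathcal B)=D^\infty(\mathcal A\|\operatorname{conv}\mathcal B)\tag{1}$$
for every closed convex null hypothesis obeying four axioms:

- **Q.I.** Closure under independently replacing blocks of $k$ sites by $\tau^{\otimes k}$, for a fixed $\tau$ in the family whose tensor powers support all its states.
- **Q.II.** Closure under tensor powers.
- **Q.III.** Closure under permutations of the sites.
- **Q.IV.** Closure, up to normalisation, under $\rho\mapsto\operatorname{Tr}_{\text{last }k}[\rho(1\otimes F)]$, for all $F$ in a $k$-dependent neighbourhood of the identity.

The strong converse was added in [10]. Compound and almost i.i.d. null hypotheses were tested against correlated alternatives in [11, 12]. Bergh and LaRacuente [13] treated permutation-closed classes of correlated sources against alternatives of Brandão–Plenio type. The framework of [9] allows correlations on both sides, but excludes SEP and STAB.

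Less is known when the null hypothesis is a family like SEP and the alternative has spatial structure. The closest result is [14, Appendix G], which extends [7] to a single sequence of states on a chain with a factorisation property. Properties of this kind go back to [15]. They hold for finite-range Gibbs states in one dimension, but are not available for general non-commuting interactions at low temperature in higher dimensions. For stationary or ergodic null hypotheses, correlated alternatives were studied in [16, 17], the latter covering Gibbs states in any dimension.

### B. Our contribution

Theorem 1 proves (1), with a strong converse, for three classes of alternatives with memory. The first class already contains both alternatives of [1]. The assumptions on the null hypothesis are weaker too. Axiom Q.I is dropped, Axioms Q.III and Q.IV are replaced by a concentration property, and for the first class no form of Q.II is needed.

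| Result | Alternative tested against SEP or STAB | Composite | Correlations in the alternative |
|---|---|---|---|
| [7] | i.i.d. state | no | none |
| [1, 10] | i.i.d. or arbitrarily varying | yes | none |
| [14] | factorising state | no | chain |
| Corollary 2 | finite quantum memory | yes | chain |
| Corollary 3 | finite-volume Gibbs state | no | any dimension, any non-zero temperature |
| Corollary 4 | uncertain interaction, with perturbations of strength $\eta>0$ | yes | any dimension, any non-zero temperature |

The principal new tool is an extrapolation inequality for Gibbs states (Lemma 11). It bounds a perturbed Gibbs state, in operator order, by a mixture of more weakly perturbed ones. It holds at every non-zero temperature and takes the place of factorisation.

Permutation symmetry of the alternative is unnecessary in the generalised Stein's lemma [5, 12], so one might expect (1) to need no substitute for it. Theorem 6 refutes this. The identity fails for SEP against an alternative that obeys Q.I, Q.II and Q.IV.

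## II. Main results

Fix a site Hilbert space of dimension $d<\infty$ and a lattice dimension $\nu\ge1$. Let $\Lambda_n=\{1,\dots,n\}^\nu$ and $N=n^\nu$. The setting of [1] is $\nu=1$. A *hypothesis* is a sequence of non-empty compact sets of states on $\Lambda_n$. The null sets $\mathcal A_n$ are always convex. Define
$$\beta_\varepsilon(\mathcal A_n\|\mathcal B_n)=\min\Big\{\max_{\sigma\in\mathcal B_n}\operatorname{Tr}\sigma E:\ 0\le E\le1,\ \max_{\rho\in\mathcal A_n}\operatorname{Tr}\rho(1-E)\le\varepsilon\Big\},$$
$$D_n^\varepsilon=-\log\beta_\varepsilon(\mathcal A_n\|\mathcal B_n),\qquad D_n=\min_{\rho\in\mathcal A_n,\ \sigma\in\operatorname{conv}\mathcal B_n}D(\rho\|\sigma).$$
The two sides of (1) are $\lim_{\varepsilon\to0}\liminf_nD_n^\varepsilon/N$ and $\liminf_nD_n/N$.

Given $k\le n$, the *blocks* are the $m=\lfloor n/k\rfloor^\nu$ translates of $\Lambda_k$ by $k\mathbb Z^\nu$ that lie in $\Lambda_n$. Each has $K=k^\nu$ sites. The remaining sites form the *margin*, which has size $o(N)$ for fixed $k$. If $X$ is Hermitian on $\Lambda_k$, we write $X_b$ for its copy on block $b$, and
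$$\overline X=\frac1m\sum_bX_b,\qquad h_k(X)=\max_{\rho\in\mathcal A_k}\operatorname{Tr}\rho X .$$
Braces, as in $\{\overline X>t\}$, denote spectral projectors.

The first axiom is a quantum, blockwise relative of the type stability of [2, Axiom IV].

**Axiom N.I (type stability).** For all $k$, all Hermitian $X$ on $\Lambda_k$ and all $t>0$,
$$\lim_{n\to\infty}\ \max_{\rho\in\mathcal A_n}\operatorname{Tr}\big[\rho\,\{\overline X>h_k(X)+t\}\big]=0 .$$

**Axiom N.II (tiling).** For all $n\ge k$ and $\rho\in\mathcal A_k$, some state in $\mathcal A_n$ has marginal $\rho^{\otimes m}$ on the blocks.

Both axioms follow from Q.II–Q.IV (Section IV A). They therefore hold for SEP and STAB on every lattice. They also hold for mixtures of matrix product states of bounded bond dimension, which are not closed under permutations.

We now turn to the alternative. Write $\Gamma(H)=e^{-H}/\operatorname{Tr}e^{-H}$, with the inverse temperature absorbed into $H$. Let $\mathcal D_\delta$ replace its input by the maximally mixed state with probability $\delta$. Let $\mathcal T_{k,\delta}$ permute the blocks uniformly at random, apply $\mathcal D_\delta$ to each block, and replace the margin by the maximally mixed state.

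**(S)** $\mathcal B$ is *subfactorising* if, for every $\gamma>0$, every sufficiently large $k$, and all $n$ sufficiently large given $k$,
$$\max_{\sigma\in\mathcal B_n}\operatorname{Tr}\big[\sigma(T^{\otimes m}\otimes1)\big]\le e^{\gamma N}\Big(\max_{\sigma\in\mathcal B_k}\operatorname{Tr}\sigma T\Big)^m\qquad\text{for all }T>0\text{ on }\Lambda_k.\tag{2}$$

**(T)** $\mathcal B$ is *thermal* if $\mathcal B_n=\{\Gamma(H_n)\}$ and, for every $\gamma>0$, there are $k$ and a Hermitian $G$ on $\Lambda_k$ with $\|H_n-\sum_bG_b\|\le\gamma N$ for all large $n$.

**(E)** $\mathcal B$ is *block exchangeable* if, for every $\gamma\in(0,\frac12]$, there are $k$ and $\delta\in(0,\gamma]$ with the following property. For all large $n$ and all $\sigma\in\mathcal B_n$, some $\sigma'\in\operatorname{conv}\mathcal B_n$ satisfies $\mathcal T_{k,\delta}(\sigma)\le e^{\gamma N}\sigma'$.

Condition (S) is an asymptotic form of the polar-set assumption of [9], imposed on the alternative only.

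**Theorem 1 (Generalised quantum Sanov theorem with memory).** *Let $\mathcal A$ satisfy N.I. Suppose that $\mathcal B$ satisfies (S), or else that $\mathcal A$ also satisfies N.II and $\mathcal B$ satisfies (T) or (E). Then, for all $\varepsilon\in(0,1)$ and $R>0$,*
$$\min\{D_n^\varepsilon,RN\}=\min\{D_n,RN\}+o(N).\tag{3}$$
*In particular, for all $\varepsilon\in(0,1)$,*
$$\mathrm{Stein}(\mathcal A\|\mathcal B)=\liminf_{n\to\infty}\frac{D_n^\varepsilon}{N}=\liminf_{n\to\infty}\frac{D_n}{N}.\tag{4}$$
*Under (S) or (T), both are ordinary limits in $[0,\infty]$.*

The truncation at $RN$ only serves to include infinite exponents. Here are the three main applications.

**Corollary 2 (finite quantum memory).** *Let $\nu=1$, and let $\mathcal K$ be a non-empty compact set of channels from a memory $\mathbb C^\chi$ to one site and the memory. Let $\mathcal B_n$ consist of the states emitted in $n$ steps from an arbitrary initial memory state. The channel is either one unknown element of $\mathcal K$, or varies arbitrarily in $\mathcal K$. If $\mathcal A$ satisfies N.I, then (3) and (4) hold, with ordinary limits.*

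For $\chi=1$ this is the identity (1) of [1], assuming only N.I. The formulas of [1, Theorem 1] are rewritings of it, obtained through [1, Proposition 7 and Lemma 8].

For the next two statements, fix a cell $Q=\{0,\dots,w\}^\nu$. Sums over $x$ run over the translates $x+Q\subseteq\Lambda_n$.

**Corollary 3 (known interaction).** *Let $H_n=\sum_xh_x$, where the $h_x$ are the translates of one Hermitian $h$ on $Q$, and let $\mathcal B_n=\{\Gamma(H_n)\}$. If $\mathcal A$ satisfies N.I and N.II, then (3) and (4) hold, with ordinary limits. If also all block marginals of $\mathcal A_n$ lie in $\mathcal A_k$, as for SEP and STAB, then for every $k>w$*
$$\Big|\mathrm{Stein}(\mathcal A\|\mathcal B)-\frac1{k^\nu}\min_{\rho\in\mathcal A_k}D\big(\rho\|\Gamma(H_k)\big)\Big|\le\frac{2\nu w\|h\|}{k}.\tag{5}$$

Next fix $r\ge|Q|$. An *$r$-body Hamiltonian* is a sum $V=\sum_{1\le|S|\le r}V_S$, with $V_S$ Hermitian and supported on $S\subseteq\Lambda_n$. The sets $S$ may have any diameter. The *interaction norm* $\|V\|_*$ is the infimum of $\max_x\sum_{S\ni x}\|V_S\|$ over such decompositions.

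**Corollary 4 (uncertain interaction).** *Let $\mathcal K$ be a non-empty compact set of Hermitian operators on $Q$, and let $\eta>0$. Call $H=\sum_xh_x$ nominal if the $h_x$ are translates of one element of $\mathcal K$ (compound case), or of arbitrary elements of $\mathcal K$ (arbitrarily varying case). Let*
$$\mathcal B_n=\{\Gamma(H+V):\ H\text{ nominal},\ V\ r\text{-body},\ \|V\|_*\le\eta\}.$$
*If $\mathcal A$ satisfies N.I and N.II, then (3) and (4) hold. In the arbitrarily varying case they hold with ordinary limits.*

The last two results show what cannot be removed.

**Proposition 5 (type stability is necessary).** *Suppose that all block marginals of $\mathcal A_n$ lie in $\mathcal A_k$, for all $n\ge k$. If (1) holds for every thermal alternative, then $\mathcal A$ satisfies N.I.*

**Theorem 6 (failure without permutation symmetry).** *For $\nu=1$ there are a finite-dimensional bipartite site and a convex hypothesis $\mathcal B$ with the following properties. It is closed under tensor products, it satisfies Q.I with a full-rank $\tau$, it satisfies Q.II and Q.IV, and*
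$$\mathrm{Stein}(\mathrm{SEP}\|\mathcal B)<D^\infty(\mathrm{SEP}\|\mathcal B)<\infty .$$

Adding Q.III would restore equality. Indeed, let $\tau\ge c\,1$. Then $\mathcal D_\delta$ is dominated, in the completely positive order, by $1+\delta/c$ times a channel that replaces its input by $\tau$ with some probability. So a convex family obeying Q.I with this $\tau$, and Q.III, satisfies (E) with $k=1$ and $\delta=c\gamma$. This symmetric special case is close to results of [13]. The purpose of (E) is to require symmetry only approximately, and only between large blocks.

## III. Notation

Logarithms are natural, $\|\cdot\|$ is the operator norm, $S$ is the von Neumann entropy, and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. The relative entropy between sets is the infimum over pairs. We use operator monotonicity of the logarithm freely, as well as the minimax identity [9, Lemma 31]
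$$\beta_\varepsilon(\mathcal A_n\|\mathcal B_n)=\sup_{\rho\in\mathcal A_n,\ \sigma\in\operatorname{conv}\mathcal B_n}\beta_\varepsilon(\rho\|\sigma).\tag{6}$$

Let $\rho\in\mathcal A_k$, let $\sigma$ be a state of the blocks, and let $\pi$ be a state of the margin with $\|\log\pi\|=o(N)$. Axiom N.II and the Araki–Lieb inequality give
$$D(\mathcal A_n\|\sigma\otimes\pi)\le D(\rho^{\otimes m}\|\sigma)+o(N).\tag{7}$$

For states $\sigma$ and $\rho=\sum_ia_i|i\rangle\langle i|$, with $0<a_1\le a_2\le\cdots$, put
$$F_{\rho,\sigma}(\lambda)=\sum_ia_i\|Q_i|i\rangle\|^2,\qquad Q_i=\{\sigma\ge a_ie^{-\lambda}\}.$$
Suppose $D(\rho\|\sigma)<\infty$ and write $\sigma=\sum_js_j|f_j\rangle\langle f_j|$. Then $F_{\rho,\sigma}$ is the distribution function of the Nussbaum–Szkoła variable $Z$, which equals $\log(a_i/s_j)$ with probability $a_i|\langle i|f_j\rangle|^2$. It satisfies $\mathbb EZ=D(\rho\|\sigma)$ and $\mathbb Ee^{-Z}\le1$.

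Parts (a) and (b) below are essentially due to Li [19].

**Lemma 7.**

*(a) If $F_{\rho,\sigma}(\lambda)\le\varepsilon$, then $\beta_\varepsilon(\rho\|\sigma)\le e^{-\lambda}$.*

*(b) $\sqrt{F_{\rho,\sigma}(\lambda)}\le\sqrt{e^\lambda\beta_\varepsilon(\rho\|\sigma)}+\sqrt\varepsilon$.*

*(c) If $\sigma,\sigma'>0$ and $u>0$, then $\sqrt{F_{\rho,\sigma}(\lambda)}\le\sqrt{F_{\rho,\sigma'}(\lambda+u)}+\|\log\sigma-\log\sigma'\|/u$.*

*Proof.* (a) Let $E$ project onto the span of the vectors $(1-Q_i)|i\rangle$. Then $\|(1-E)|i\rangle\|\le\|Q_i|i\rangle\|$, so the type I error is at most $F_{\rho,\sigma}(\lambda)$. The ranges of $1-Q_i$ increase with $i$. Hence the $i$-th Gram–Schmidt vector lies in the range of $1-Q_i$, and $\operatorname{Tr}\sigma E\le\sum_ia_ie^{-\lambda}=e^{-\lambda}$.

(b) For an optimal test $E$, use $\|Q_i|i\rangle\|\le\|Q_iE|i\rangle\|+\|(1-E)|i\rangle\|$ and Minkowski's inequality. Since $a_iQ_i\le e^\lambda\sigma$, the two resulting sums of squares are at most $e^\lambda\operatorname{Tr}\sigma E$ and $\varepsilon$.

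(c) Put $Q_i'=\{\sigma'\ge a_ie^{-\lambda-u}\}$. Then $Q_i$ and $1-Q_i'$ are spectral projectors of $\log\sigma$ and $\log\sigma'$ onto half-lines at distance $u$. The Davis–Kahan bound [20, Theorem VII.3.1] gives $\|Q_i(1-Q_i')\|\le\|\log\sigma-\log\sigma'\|/u$. Apply Minkowski's inequality again. ∎

The principle that achievability of the relative entropy forces a strong converse is from [10]. We prove the form needed here.

**Lemma 8.** *Suppose that*
$$D_n^\varepsilon\ge\min\{D_n,RN\}-o(N)\qquad\text{for all }\varepsilon\in(0,1),\ R>0.\tag{8}$$
*Then (3) holds.*

*Proof.* Only the upper bound is missing, and only for those $n$ with $D_n\le RN$. Take $\rho_n,\sigma_n$ attaining $D_n$, with Nussbaum–Szkoła variable $Z_n$.

By (8) and Lemma 7(b), with $\varepsilon$ arbitrarily small, $\Pr[Z_n\le D_n-\gamma N]\to0$ for every $\gamma>0$. Also $\mathbb E(-Z_n)_+\le\mathbb Ee^{-Z_n}\le1$. Hence $\mathbb E(D_n-Z_n)_+=o(N)$.

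Since $\mathbb EZ_n=D_n$, it follows that $\mathbb E(Z_n-D_n)_+=o(N)$. So $F_{\rho_n,\sigma_n}(D_n+\gamma N)\to1$, and Lemma 7(b) yields
$$\beta_\varepsilon(\mathcal A_n\|\mathcal B_n)\ge e^{-D_n-\gamma N}\big(1-\sqrt\varepsilon-o(1)\big)^2.$$
As $\gamma$ is arbitrary, the claim follows. ∎

## IV. Proofs

### A. The axioms on the null hypothesis

The use of conditioning in the next lemma follows [18].

**Lemma 9.** *Suppose that for each $k$ there is a neighbourhood of the identity on $\Lambda_k$ with the following property. Whenever a state of $\mathcal A_n$ is filtered on blocks $1,\dots,b-1$ by positive operators from that neighbourhood, the normalised state of block $b$ lies in $\mathcal A_k$. Then N.I holds.*

*Proof.* Choose $u>0$ such that $1\pm uX$ are positive and lie in the neighbourhood. Measure $(1\pm uX)/2$ on each block, obtaining outcomes $y_b=\pm1$ with average $\bar y$. Given the past, $y_b$ has mean at most $uh_k(X)$. By the Azuma–Hoeffding inequality,
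$$\Pr[\bar y>u(h_k(X)+t/2)]\le e^{-mu^2t^2/8}.$$

The same statistics arise by measuring each $X_b$, with outcome $x_b$, and then drawing independent signs of mean $ux_b$. If $\bar x>h_k(X)+t$, Hoeffding's inequality gives $\bar y>u(h_k(X)+t/2)$ except with probability $e^{-mu^2t^2/8}$. So the probability in N.I is at most $2e^{-mu^2t^2/8}$. ∎

Let $(\mathcal F_N)_N$ be a closed convex family obeying Q.II–Q.IV, and put $\mathcal A_n=\mathcal F_{n^\nu}$. By Q.III and Q.IV we may filter any block and discard any sites, so Lemma 9 applies. For N.II, take a large tensor power, discard the surplus sites and permute. SEP and STAB obey Q.II–Q.IV by [1].

Now let $\nu=1$, and let $\mathcal A_n$ be the convex hull of the pure states with Schmidt rank at most $\chi$ across every cut $\{1,\dots,i\}:\{i+1,\dots,n\}$. Tensor products preserve this bound. So does contracting the sites to the left and to the right of a block with two arbitrary vectors. Hence N.II and N.I hold for this family too.

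*Proof of Proposition 5.* Suppose N.I fails. Then there are $k,X,t$ and $p>0$ such that $\Pi=\{\overline X>h_k(X)+t\}$ has probability at least $p$ in some $\rho_n\in\mathcal A_n$, for infinitely many $n$.

For $u>0$ consider the thermal alternative $\omega_n=\Gamma(-u\sum_bX_b)$, with partition function $z_n$. The limit $P=\lim_nN^{-1}\log z_n$ exists. For $\rho\in\mathcal A_n$, the assumption on marginals gives
$$D(\rho\|\omega_n)\ge\log z_n-umh_k(X)-N\log d.$$
So the right side of (1) is at least $P-uh_k(X)/K-\log d$.

Let $E$ be a test with type I error at most $\varepsilon<p$. Then
$$\sqrt p\le\|\Pi E\sqrt{\rho_n}\|_2+\|(1-E)\sqrt{\rho_n}\|_2\le\sqrt{\operatorname{Tr}\Pi E}+\sqrt\varepsilon .$$
Since $\omega_n\ge z_n^{-1}e^{um(h_k(X)+t)}\Pi$, the left side of (1) is at most $P-u(h_k(X)+t)/K$. Taking $u>K(\log d)/t$ violates (1). ∎

### B. Proof of Theorem 1: subfactorising and thermal alternatives

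The next lemma uses the variational expression for the measured relative entropy [21]. The pinching in its proof needs no symmetry.

**Lemma 10.** *Let $\mathcal A$ satisfy N.I. Fix $k$ and $\gamma\ge0$, and suppose that (2) holds for all large $n$. Then, for every finite $x$ with $0\le x\le D_k$ and every $\varepsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{D_n^\varepsilon}N\ge\frac{x-4-\log(1+x+K\log d)}{K}-\gamma .$$

*Proof.* Put $f(x)=x-2-\log(1+x+K\log d)$, which is increasing on $[0,\infty)$. We claim that, for $\rho\in\mathcal A_k$ and $\sigma\in\operatorname{conv}\mathcal B_k$,
$$\sup_{T>0}\big(\operatorname{Tr}\rho\log T-\operatorname{Tr}\sigma T+1\big)\ge f(x).\tag{9}$$
If $D(\rho\|\sigma)=\infty$, let $T$ be the identity plus a large multiple of the projector onto $\ker\sigma$.

Otherwise let $P_j=\{e^{-j-1}<\sigma\le e^{-j}\}$ for $j\ge0$, and put
$$\sigma'=\sum_je^{-j}P_j,\qquad\rho'=\sum_jP_j\rho P_j,\qquad p_j=\operatorname{Tr}\rho P_j.$$
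The distribution $p$ has mean at most $-\operatorname{Tr}\rho\log\sigma\le D(\rho\|\sigma)+K\log d$. Comparison with the geometric distribution bounds its entropy by
$$H(p)\le1+\log\big(1+D(\rho\|\sigma)+K\log d\big).$$
Also $S(\rho')\le S(\rho)+H(p)$.

The operators $\rho'$ and $\sigma'$ commute, and $\sigma\le\sigma'\le e\sigma$. So $T=\rho'\sigma'^{-1}$ satisfies $\operatorname{Tr}\sigma T\le1$ and
$$\operatorname{Tr}\rho\log T=-S(\rho')-\operatorname{Tr}\rho\log\sigma'\ge D(\rho\|\sigma)-H(p)-1\ge f(x).$$
Adding a vanishing multiple of the identity to $T$ proves (9).

The expression in (9) is concave in $T$ and affine in $(\rho,\sigma)$. For $T>0$ write $a=\min_{\mathcal A_k}\operatorname{Tr}\rho\log T$ and $v=\max_{\mathcal B_k}\operatorname{Tr}\sigma T$. By Sion's minimax theorem there is a single $T$ with
$$a-\log v\ge a-v+1\ge f(x)-1.$$

Use the test $E=\{\overline{\log T}\ge a-1\}$. Its type I error tends to zero, by N.I applied to $-\log T$. Since $E\le e^{-m(a-1)}T^{\otimes m}\otimes1$, inequality (2) bounds its type II error by $\exp(\gamma N-m(f(x)-2))$. Finally, $m/N\to1/K$. ∎

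In both cases (S) and (T) we shall prove that
$$\liminf_nD_n^\varepsilon/N\ge\limsup_nD_n/N\qquad\text{for all }\varepsilon\in(0,1).\tag{10}$$
This implies (8), hence (3) and (4). Together, (4) and (10) show that the limits exist.

**Case (S).** Apply Lemma 10 with $x=\min\{D_k,RK\}$. Take the limit superior in $k$, and then let $\gamma\to0$ and $R\to\infty$. This gives (10).

**Case (T).** Fix $\varepsilon$ and $\gamma<\varepsilon/4$, and take $k,G$ from (T). Put $\omega_n=\Gamma(H_n)$ and $\omega_n'=\Gamma(\sum_bG_b)$. For large $n$ we have $\|\log\omega_n-\log\omega_n'\|\le2\gamma N$. Therefore the finite number
$$r'=\limsup_nD(\mathcal A_n\|\omega'_n)/N$$
is at least $\limsup_nD_n/N-2\gamma$.

Let $l$ be a multiple of $k$. With respect to blocks of side $l$, the state $\omega_n'$ is a tensor power of $\omega_l'$ times a margin state whose logarithm has norm $o(N)$. So (7) gives $l^\nu r'\le D(\mathcal A_l\|\omega_l')$. Moreover, (2) holds for $\omega'$ with block side $l$ and with no exponential factor. Apply Lemma 10 with $x=l^\nu r'$ and let $l\to\infty$. For every $\varepsilon'>0$ we obtain
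$$\beta_{\varepsilon'}(\mathcal A_n\|\omega_n')\le e^{-r'N+o(N)}.$$

By Lemma 7(b), $F_{\rho,\omega_n'}((r'-\gamma)N)\to0$ uniformly in $\rho\in\mathcal A_n$. Lemma 7(c) with $u=\sqrt\gamma N$ then gives, uniformly in $\rho$,
$$F_{\rho,\omega_n}\big((r'-\gamma-\sqrt\gamma)N\big)\le4\gamma+o(1).$$
For large $n$ this is below $\varepsilon$. Lemma 7(a) and (6) yield $D_n^\varepsilon\ge(r'-\gamma-\sqrt\gamma)N$. Letting $\gamma\to0$ proves (10). ∎

### C. Proof of Theorem 1: block exchangeable alternatives

This part combines several known devices. The overlap of a symmetric purification with a tensor power comes from [4], and the use of added noise from [2, 6]. We also use a smoothing argument in the spirit of [22], the Chebyshev approximation of [23], and a Lipschitz estimate of the kind found in [24]. See [25, 26] for related recent work on Stein's lemma.

Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,\frac12]$. Take $k,\delta$ from (E), and let $g=d^K$ be the dimension of a block. Choose $\xi>0$ such that block states with $\|\vartheta-\vartheta'\|_1\le\xi$ satisfy
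$$|S(\vartheta)-S(\vartheta')|+\xi\log(g/\delta)\le\gamma.\tag{11}$$
We show that $D_n\le D_n^\varepsilon+4\gamma N+o(N)$. Since $\gamma$ is arbitrary, this gives (8). We may assume that $\lambda=D_n^\varepsilon$ is finite.

**Step 1: a dominated symmetric vector.** By (6) there are $\rho\in\mathcal A_n$ and $\sigma\in\operatorname{conv}\mathcal B_n$ with $\beta_\varepsilon(\rho\|\sigma)\ge e^{-\lambda}/2$. Discard the margin and average over block permutations, obtaining $\bar\rho$ and $\bar\sigma$. By data processing they obey the same bound.

Put $\mu=3e^\lambda$. The test $\{\bar\rho-\mu\bar\sigma>0\}$ has type II error at most $1/\mu$, so its type I error exceeds $\varepsilon$. Hence $\Delta=(\bar\rho-\mu\bar\sigma)_+$ has trace at most $1-\varepsilon$.

Let $M=\mu\bar\sigma+\Delta\ge\bar\rho$ and $Y=\mu\bar\sigma M^{-1}\sqrt{\bar\rho}$, with the inverse taken on the support. Then $\sqrt{\bar\rho}-Y=\Delta M^{-1}\sqrt{\bar\rho}$. For $0\le C\le M$ we have $CM^{-1}\bar\rho M^{-1}C\le CM^{-1}C\le C$. Therefore
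$$YY^\dagger\le\mu\bar\sigma,\qquad\|\sqrt{\bar\rho}-Y\|_2^2\le1-\varepsilon.$$

Let $a$ and $\psi$ be the vectorisations of $\sqrt{\bar\rho}$ and $Y$. They lie in the symmetric subspace of $(\mathbb C^g\otimes\mathbb C^g)^{\otimes m}$. Their marginals on the first factors are $\bar\rho$ and $YY^\dagger$. Moreover, $\|\psi\|\le2$ and $|\langle\psi|a\rangle|\ge1-\sqrt{1-\varepsilon}\ge\varepsilon/2$.

**Step 2: overlap with a nearly admissible tensor power.** The projector onto the symmetric subspace is $s_m\int|\theta\rangle\langle\theta|^{\otimes m}d\theta$. Here $d\theta$ is the uniform probability measure on unit vectors, and $s_m\le(m+1)^{g^2}$. Let $M_\Omega$ be the same integral restricted to a set $\Omega$, so that $0\le M_\Omega\le1$. Call $\theta$ *good* if its first marginal $\vartheta$ is within $\xi$ of $\mathcal A_k$ in trace norm.

By convex separation and compactness, the remaining vectors split into finitely many Borel sets $\Omega_j$, independent of $n$. On $\Omega_j$ we have $\operatorname{Tr}\vartheta X_j>h_k(X_j)+2t_j$ for some Hermitian $X_j$ and some $t_j>0$. With $\Pi_j=\{\overline{X_j}>h_k(X_j)+t_j\}$,
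$$\|M_{\Omega_j}a\|\le\|\Pi_ja\|+s_m\sup_{\theta\in\Omega_j}\|(1-\Pi_j)\theta^{\otimes m}\|.$$
Since $\Pi_j$ is invariant under block permutations, the first term is $\sqrt{\operatorname{Tr}\rho\Pi_j}$. It tends to zero uniformly in $\rho$ by N.I. The second term tends to zero by Hoeffding's inequality.

So $|\langle\psi|M_{\rm good}|a\rangle|\ge\varepsilon/4$ for large $n$. Hence some good $\theta$ satisfies
$$|\langle\theta^{\otimes m}|\psi\rangle|\ge\varepsilon/(4s_m).\tag{12}$$

**Step 3: isolating the tensor power.** Let $s=\lceil m^{2/3}\rceil$, let $T_s$ be the Chebyshev polynomial, and put
$$p(x)=T_s\Big(\frac{m+1-2x}{m-1}\Big)\Big/T_s\Big(\frac{m+1}{m-1}\Big).$$
Then $p(0)=1$, and $|p|\le\min\{1,2e^{-2s/\sqrt m}\}$ on $[1,m]$.

The operator $W=\sum_b(1-|\theta\rangle\langle\theta|)_b$ has spectrum in $\{0,\dots,m\}$, and its kernel is spanned by $\theta^{\otimes m}$. Thus $O=p(W)$ has norm $1$, and
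$$\big\|O\psi-\langle\theta^{\otimes m}|\psi\rangle\,\theta^{\otimes m}\big\|\le4e^{-2m^{1/6}}.$$
Let $\varphi$ be the first marginal of $O\psi/\|O\psi\|$. By (12), $\|O\psi\|\ge\varepsilon/(4s_m)$ and $\|\varphi-\vartheta^{\otimes m}\|_1=o(1)$.

Expand $O=\sum_Pc_PP$ in tensor products of Weyl operators on $\mathbb C^g\otimes\mathbb C^g$. Only products acting on at most $s$ blocks occur, and $\sum_P|c_P|^2\le1$. The channel $\mathcal D_\delta^{\otimes m}$ on the doubled blocks conjugates by each such $P$ with probability at least $(1-\delta)^m(\delta/g^4)^s$. By Cauchy–Schwarz,
$$O|\psi\rangle\langle\psi|O\le\sum_{P\text{ on}\,\le s\text{ blocks}}P|\psi\rangle\langle\psi|P^\dagger\le(1-\delta)^{-m}(g^4/\delta)^s\,\mathcal D_\delta^{\otimes m}(|\psi\rangle\langle\psi|).$$

Put $\tilde\sigma=\mathcal D_\delta^{\otimes m}(\bar\sigma)$. Tracing out the second factors gives $\varphi\le e^{\lambda+2\gamma m+o(m)}\tilde\sigma$. Since $\tilde\sigma\ge(\delta/g)^m1$, we have $\|\log\tilde\sigma\|=O(m)$. Fannes' inequality therefore yields
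$$D(\vartheta^{\otimes m}\|\tilde\sigma)\le D(\varphi\|\tilde\sigma)+o(m)\le\lambda+2\gamma m+o(m).\tag{13}$$

**Step 4: returning to the two hypotheses.** For a block $b$ let $\tilde\sigma_b=1_b\otimes\operatorname{Tr}_b\tilde\sigma$. Every positive operator satisfies $\tilde\sigma\le g\tilde\sigma_b$, and the noise on block $b$ gives $\tilde\sigma\ge(\delta/g)\tilde\sigma_b$. Hence
$$\|\log\tilde\sigma-\log\tilde\sigma_b\|\le\log(g/\delta).$$

Pick $\vartheta'\in\mathcal A_k$ with $\|\vartheta-\vartheta'\|_1\le\xi$. Telescope $\vartheta^{\otimes m}-\vartheta'^{\otimes m}$ into $m$ terms. The $b$-th term has trace norm at most $\xi$ and vanishing partial trace over block $b$, so it is orthogonal to $\log\tilde\sigma_b$. With (11) this gives
$$D(\vartheta'^{\otimes m}\|\tilde\sigma)\le D(\vartheta^{\otimes m}\|\tilde\sigma)+\gamma m.\tag{14}$$

Finally, $\mathcal T_{k,\delta}(\sigma)$ is $\tilde\sigma$ tensored with the maximally mixed state of the margin. Condition (E) extends to $\operatorname{conv}\mathcal B_n$ by linearity. Combining it with (7), (13) and (14),
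$$D_n\le D\big(\mathcal A_n\|\mathcal T_{k,\delta}(\sigma)\big)+\gamma N\le\lambda+4\gamma N+o(N).$$
Lemma 8 completes the proof of Theorem 1. ∎

### D. The corollaries of Theorem 1

*Proof of Corollary 2.* Let $\mathcal R$ reset the memory to the maximally mixed state. It is the average of $\chi^2$ Weyl conjugations, so $\chi^2\mathcal R-\mathrm{id}$ is completely positive.

Insert $\chi^2\mathcal R$ before each block. This bounds the marginal of any $\sigma\in\mathcal B_n$ on the blocks by $\chi^{2m}\sigma_1\otimes\cdots\otimes\sigma_m$, with all $\sigma_b\in\mathcal B_k$. So (2) holds with $\gamma=2(\log\chi)/k$, which proves (S). ∎

For $k>w$, the number of cells $x+Q\subseteq\Lambda_n$ that are not contained in a block is at most
$$N-m(k-w)^\nu\le(\nu w/k+o(1))N.\tag{15}$$

*Proof of Corollary 3.* By (15), $\|H_n-\sum_b(H_k)_b\|\le\|h\|(\nu w/k+o(1))N$. So (T) holds.

Let $\omega_n'=\Gamma(\sum_b(H_k)_b)$. Then $D_n$ differs from $D(\mathcal A_n\|\omega_n')$ by at most twice that norm. Under the assumption on marginals, $D(\mathcal A_n\|\omega_n')/N$ tends to $D(\mathcal A_k\|\Gamma(H_k))/K$. The upper bound is (7). The lower bound follows by discarding the margin and using subadditivity of the entropy. This proves (5). ∎

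Corollary 4 involves mixtures of non-commuting Gibbs states. Closeness of the individual logarithms does not control the logarithm of a mixture, so we need an operator inequality.

**Lemma 11 (extrapolation of Gibbs states).** *For all $M,\gamma>0$ and $z_*\in(0,1]$ there is $\zeta>0$ such that the following holds for all large $N$. If $H,X$ are Hermitian matrices with $\|H\|\le MN$ and $\|X\|\le\zeta N$, then*
$$\Gamma(H+X)\le e^{\gamma N}\omega\qquad\text{for some }\omega\in\operatorname{conv}\{\Gamma(H+zX):0\le z\le z_*\}.$$

*Proof.* Define $\kappa>0$ by $(2e/z_*)^{2\kappa}=e^{\gamma/2}$. Choose $0<\zeta\le\min\{1,\gamma\}/4$ with $(2\zeta)^{2\kappa}\le e^{-2M-1}$. Let $p=\lceil\kappa N\rceil$.

Interpolate the entire function $f(z)=e^{-(H+zX)/2}$ at the nodes $z_j=jz_*/p$, for $0\le j\le p$. This gives
$$f(1)=\sum_jc_jf(z_j)+E,\qquad c_j=\prod_{i\ne j}\frac{1-z_i}{z_j-z_i}.$$
The coefficients satisfy
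$$C:=\sum_j|c_j|\le\sum_j\frac{(p/z_*)^p}{j!\,(p-j)!}=\frac{(2p/z_*)^p}{p!}\le(2e/z_*)^p.$$

Hermite's formula expresses the remainder as
$$E=\frac1{2\pi i}\oint_{|z|=1/\zeta}\frac{f(z)}{z-1}\prod_j\frac{1-z_j}{z-z_j}\,dz .$$
On this circle $\|f(z)\|\le e^{(M+1)N/2}$, and every denominator has modulus at least $1/(2\zeta)$. Thus
$$\|E\|^2\le4(2\zeta)^{2p+2}e^{(M+1)N}\le e^{-MN}.$$
In particular $EE^\dagger\le e^{-H}=f(0)^2$. By Cauchy–Schwarz,
$$f(1)^2\le2C\sum_j|c_j|f(z_j)^2+2f(0)^2 .$$

Since $\operatorname{Tr}f(z_j)^2\le e^{\zeta N}\operatorname{Tr}f(1)^2$, the claim holds with the factor $(2C^2+2)e^{\zeta N}$. This is at most $e^{\gamma N}$ for large $N$. ∎

*Proof of Corollary 4.* Choose $J>0$ with $J\ge|Q|\max_{h\in\mathcal K}\|h\|$. Every nominal $H$ has $\|H\|_*\le J$, and $\|V\|\le N\|V\|_*$ for every $r$-body $V$. Put $M=3J+\eta$.

*Claim.* For every $\gamma>0$ there is $\zeta>0$ such that the following holds for large $n$. If $H$ is nominal, $\|V\|_*\le\eta$, $\|W\|_*\le2J$ and $\|W\|\le\zeta N$, then
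$$\Gamma(H+V+W)\le e^{\gamma N}\sigma'\qquad\text{for some }\sigma'\in\operatorname{conv}\mathcal B_n.\tag{16}$$

We apply Lemma 11 twice. The first application moves $V$ into the interior of the ball. Let $\zeta_1$ be the constant of the lemma for $(M,\gamma/2,\frac12)$, and put $s=\min\{\frac12,\zeta_1/(2\eta)\}$. Take the base Hamiltonian $H+W+(1-2s)V$ and $X=2sV$. This bounds the left side of (16) by $e^{\gamma N/2}$ times a mixture of states $\Gamma(H+uV+W)$ with $0\le u\le1-s$.

The second application shrinks $W$. Put $z_*=\min\{1,s\eta/(2J)\}$, and let $\zeta$ be the constant for $(M,\gamma/2,z_*)$. With base $H+uV$ and $X=W$, each of those states is at most $e^{\gamma N/2}$ times a mixture of states $\Gamma(H+uV+zW)$ with $0\le z\le z_*$. These lie in $\mathcal B_n$, because $\|uV+zW\|_*\le\eta$. The claim follows.

We now verify (E). Let $\sigma=\Gamma(H+V)\in\mathcal B_n$. Then $\mathcal T_{k,\delta}(\sigma)$ is an average of states $U\sigma U^\dagger$ with $U=PU_\pi$. Here $U_\pi$ permutes the blocks, and $P$ is a product of single-site Weyl operators. The operator $P$ is supported on the margin and on a random set of blocks, each selected with probability $\delta$. Such unitaries preserve $\|\cdot\|_*$.

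Define $H'$ by moving the terms of $H$ that lie inside blocks according to $\pi$, and leaving the others in place. Then $H'$ is nominal; in the compound case it equals $H$. With $W=UHU^\dagger-H'$ we have
$$U\sigma U^\dagger=\Gamma(H'+UVU^\dagger+W),\qquad\|W\|_*\le2J.$$
If at most $\kappa m$ blocks are selected, then (15) gives
$$\|W\|\le\|U_\pi HU_\pi^\dagger-H'\|+\|PH'P^\dagger-H'\|\le2J\big(\nu w/k+\kappa+o(1)\big)N.$$
Fix $k$ large and $\kappa>0$ small so that this is eventually below $\zeta N$. Then (16) applies to all these terms.

The remaining terms have total probability at most $2^m\delta^{\kappa m}$. Each of them is a state, and hence at most $1\le d^Ne^{2MN}\sigma$. Since $m\ge N/(2K)$ for large $n$, their total contribution is at most $\sigma$ once $\delta\le\gamma$ is small enough. Thus $\mathcal T_{k,\delta}(\sigma)$ is at most $e^{\gamma N}+1$ times a state of $\operatorname{conv}\mathcal B_n$. As $\gamma$ is arbitrary, (E) holds.

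It remains to show that the limit exists in the arbitrarily varying case. Take a product of $m$ states of $\mathcal B_k$ and the maximally mixed state of the margin. It equals $\Gamma(H+V+W)$, where $H$ is nominal, $\|V\|_*\le\eta$, and $W$ cancels the terms of $H$ not contained in a block. By (15), the claim applies for all large $k$. By linearity and (7),
$$\limsup_nD_n/N\le D_k/K+\gamma$$
for all large $k$. Hence $D_n/N$ converges. ∎

### E. Proof of Theorem 6

We hide eight Bell pairs in a quantum code. A separable state can imitate them with probability $2^{-8}$, which is enough to bound the Stein exponent. It cannot imitate them with probability close to one, and the relative entropy detects this. Classical flags fix the position of each codeword, so that several placements cannot be exploited at once. Giving the exceptional state a small weight in a mixture resembles the examples in [7, Appendix E.2] and [26, Example 24].

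**Codes.** The allowed lengths are $\ell=4^j$ with $j\ge j_0$, for a large $j_0$. The quantum Gilbert–Varshamov bound [27] provides, for each such $\ell$, a stabiliser code on $\ell$ qubits with $8$ logical qubits and distance greater than $\ell/10$. Let $S_\ell$ be its stabiliser group modulo phases.

Let $\Phi_q$ be the maximally entangled vector of Schmidt rank $q$. Label the Bell basis of $\ell$ qubit pairs by Pauli strings, as $|P\rangle=(P\otimes1)\Phi_2^{\otimes\ell}$. We need two facts.

*(i) In a separable state, the Bell label is within Hamming distance $\ell/40$ of $S_\ell$ with probability at most $2^{-8}$.*

To see this, use the distillation protocol associated with the code [28]. Alice measures the syndrome, and Bob measures that of the complex conjugate code. For $P\in ES_\ell$ with $E$ of weight at most $\ell/40$, the two outcomes differ by the syndrome of $E$. This determines $E$ up to $S_\ell$. After Alice corrects it, they share a known maximally entangled state of rank $2^8$, which they convert locally to $\Phi_{256}$.

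So the effect "run the protocol and project onto $\Phi_{256}$" has every such $|P\rangle$ as an eigenvector of eigenvalue $1$. It therefore dominates the projector onto their span. Its expectation in a separable state is at most $2^{-8}$.

*(ii) Some separable state dominates $2^{-8}$ times the uniform mixture of the $|P\rangle$ with $P\in S_\ell$.*

Extend $S_\ell$ to a maximal commuting group, in which it has index $2^8$. The uniform mixture over that group is $\Phi_2^{\otimes\ell}$ completely dephased in a basis on Alice's side. It is therefore separable.

**Flags.** Choose $s\in\{\pm1\}^\ell$ such that, for each $1\le t\le\ell/2$, at least $\ell/8$ indices $i\le\ell-t$ have $s_i\ne s_{i+t}$. A uniformly random string fails this with probability at most $\ell e^{-\ell/32}$, by Hoeffding's inequality. Let $y_i=1$ on the first half of $\{1,\dots,\ell\}$ and $y_i=-1$ on the second half. The *template* of length $\ell$ is the string of flags $f_i=(s_i,y_i)$.

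Put $q=480$. At each site Alice holds $\mathbb C^q\oplus(\mathbb C^4\otimes\mathbb C^2)$ and Bob holds $\mathbb C^q\oplus\mathbb C^2$. Choose an orthonormal basis of *letters* that contains $\star=\Phi_q$ and the sixteen vectors $|f\rangle|P\rangle$, where $f\in\{\pm1\}^2$ and $P$ is a Pauli operator. These sixteen letters have flag $f$. All other letters have a blank flag.

The *words* of length $\ell$ are the strings $(f_i,P_i)_{i\le\ell}$, with $f$ the template and $P\in S_\ell$. Let $\Psi_\ell$ be their uniform mixture.

Given a string $x$ of $n$ letters, extend it by blanks to $\mathbb Z$. An interval $I$ of allowed length $\ell$ is:

- a *candidate* if the flags of $x$ on $I$ differ from the template in at most $\ell/40$ places;
- a *match* if $x$ on $I$ differs from some word in at most $\ell/40$ places.

Every match is a candidate. Let $U(x)$ be the number of sites in $\{1,\dots,n\}$ that lie in no match. Let $N_\star(x)$ be the number of letters $\star$.

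**Lemma 12.** *If $x$ is obtained by measuring a separable state in the letter basis, then $\mathbb EN_\star\le n/q$ and $\mathbb EU\ge n/2$.*

*Proof.* The first bound holds because separable states have overlap at most $1/q$ with $\Phi_q$.

For the second, we first bound the total length of the candidates of any $x$. Suppose two candidates of length $\ell$ started $t$ apart, with $1\le t\le\ell/2$. Their templates would then disagree in at most $\ell/20$ places of the overlap, contradicting the choice of $s$. So each integer lies in at most two candidates of each length.

For a candidate $I$, let $e_I\in\ell^2(\mathbb Z)$ equal $|I|^{-1/2}$ on the first half of $I$, equal $-|I|^{-1/2}$ on the second half, and vanish elsewhere. If $\langle e_I,e_{I'}\rangle\ne0$, then $I$ contains an endpoint of $I'$ or the last point of the first half of $I'$. For fixed $I'$, this leaves at most six candidates $I$ of each length.

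If $|I|=4^i|I'|$, then $|\langle e_I,e_{I'}\rangle|\le2^{-|i|}$. The absolute row sums of the Gram matrix, and hence its norm, are therefore at most $6\sum_{i\in\mathbb Z}2^{-|i|}=18$.

Let $y(x)$ be the sequence of second flag components, with $0$ for blanks. Then $\|y(x)\|^2\le n$, and $\langle y(x),e_I\rangle\ge\sqrt{|I|}/2$ for each candidate. Consequently
$$\sum_{I\text{ candidate}}|I|\le4\sum_I\langle y(x),e_I\rangle^2\le72n.$$

The flags can be read by local projective measurements, followed by a coarse-graining of the outcomes. So, given the flags, the qubit pairs at the non-blank sites are in a separable state. Fill the blank positions of a candidate with maximally mixed pairs. Fact (i) shows that the candidate is a match with conditional probability at most $2^{-8}$. The expected total length of the matches is thus at most $72n/256<n/2$. ∎

**The alternative.** Let $c\ge2\log3$, to be chosen large, and put
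$$\tau=(1-e^{-2c})|\star\rangle\langle\star|+e^{-2c}\,1/d.$$
Take an allowed length $\ell$, an interval $J\subseteq\{1,\dots,\ell\}$ of length $u\ge1$, and a subset $E\subseteq J$. Let $\Psi_{\ell,J,E}$ be the marginal of $\Psi_\ell$ on $J$, with the sites in $E$ replaced by $\tau$. A *generator* is a state
$$\frac{\tau^{\otimes u}+Y}{1+\operatorname{Tr}Y},\qquad0\le Y\le e^{-cu-c(\ell-u)/2}\,\Psi_{\ell,J,E}.\tag{17}$$
Let $\mathcal B_n$ be the closed convex hull of the tensor products of generators of total length $n$.

This family is closed under tensor products and contains $\tau^{\otimes n}$. Replacing a site by $\tau$ maps generators to generators. Hence Q.I and Q.II hold, and $D^\infty(\mathrm{SEP}\|\mathcal B)<\infty$.

For Q.IV, filter the last sites of a product of generators by any $F$ with $\frac12\le F\le\frac32$. Contract $F$ with the generators that are removed entirely. This leaves an operator $F'$, with the same bounds, on the last $v\ge0$ sites of the last surviving generator.

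If $v=0$, then $F'$ is a scalar. Otherwise that generator becomes proportional to $\tau^{\otimes(u-v)}+Y'$, where
$$0\le Y'=\frac{\operatorname{Tr}_{\text{last }v}[Y(1\otimes F')]}{\operatorname{Tr}\tau^{\otimes v}F'}\le3\operatorname{Tr}_{\text{last }v}Y.$$
Shortening $J$ by $v$ sites increases the weight permitted in (17) by the factor $e^{cv/2}\ge3$. So we again obtain a multiple of a generator. Axiom Q.IV follows by convexity and continuity.

**Upper bound on the Stein exponent.** For $n=\ell$, some generator dominates $e^{-c\ell}\Psi_\ell/2$. By (ii), some separable state dominates $2^{-8}\Psi_\ell$.

A test with type I error at most $2^{-9}$ must therefore accept $\Psi_\ell$ with probability at least $\frac12$. Its type II error is then at least $e^{-c\ell}/4$. Hence
$$\mathrm{Stein}(\mathrm{SEP}\|\mathcal B)\le c.\tag{18}$$

**Lower bound on the relative entropy.** We claim that every $\sigma\in\mathcal B_n$ satisfies
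$$\sigma\le4^n\sum_xe^{-c\phi(x)}|x\rangle\langle x|,\qquad\phi(x)=n-\tfrac32N_\star(x)+\tfrac1{80}U(x).\tag{19}$$

It suffices to treat a product of generators. Bound each factor by $\tau^{\otimes u}+e^{-cu-c(\ell-u)/2}\Psi_{\ell,J,E}$. Then bound each occurrence of $\tau$ by $|\star\rangle\langle\star|+e^{-2c}1$. Expanding gives at most $4^n$ operators, all diagonal in the letter basis.

Consider one of them whose entry at $x$ is non-zero. Call a factor *active* if it contributes its $\Psi$ term. Define:

- $n_\star$, the number of sites carrying $|\star\rangle\langle\star|$, so that $n_\star\le N_\star(x)$;
- $n_e$, the number of sites carrying $e^{-2c}1$;
- $n_h$, the sum of $\ell-u$ over the active factors.

All sites not counted by $n_\star$ or $n_e$ lie in active factors. So the entry at $x$ is at most
$$\exp\big(-c\,[\,n-n_\star+n_e+n_h/2\,]\big).$$

Extend each active factor to its full interval of length $\ell$ in $\mathbb Z$. On that interval $x$ agrees with a word, except possibly at the positions that this factor contributes to $n_\star+n_e+n_h$. Either the interval is a match, or there are more than $\ell/40$ such positions. Every site of an inactive factor is counted by $n_\star+n_e$. Therefore
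$$U(x)\le40(n_\star+n_e+n_h).$$
It follows that $n_e+n_h/2\ge U(x)/80-n_\star/2$, which proves (19).

Let $\rho$ be separable. Lemma 12 with $q=480$ gives
$$\mathbb E\phi\ge n\big(1-\tfrac1{320}+\tfrac1{160}\big)=n\big(1+\tfrac1{320}\big).$$
By (19), every $\sigma\in\mathcal B_n$ satisfies $D(\rho\|\sigma)\ge-S(\rho)-n\log4+c\,\mathbb E\phi$. Hence
$$D^\infty(\mathrm{SEP}\|\mathcal B)\ge c+\frac c{320}-\log(4d).$$
The dimension $d$ does not depend on $c$. For $c>320\log(4d)$, this lower bound exceeds the upper bound (18). ∎

## V. Conclusion

For convex null hypotheses obeying N.I and N.II, the regularised relative entropy is the Stein exponent against subfactorising, thermal and block exchangeable alternatives, and the strong converse holds. Among null hypotheses closed under tiling and block marginals, type stability is exactly the condition for this conclusion. Theorem 6 shows that convexity and closure under tensor products, noise and filtering do not suffice on their own for a doubly composite theorem.

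Three questions remain open. We have not treated $\eta=0$ in Corollary 4, nor perturbations restricted to bounded range, since permuting blocks creates long-range terms. In the compound case of that corollary we have not shown that $D_n/N$ converges. Finally, (S), (T) and (E) are only sufficient conditions, and we do not have a characterisation of the alternatives for which (1) holds against every null hypothesis obeying N.I and N.II.
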